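# Online Least Squares over (Non-Convex) Cones via Consistent Approximate Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Head and tail approximations can replace exact projections in offline constrained least squares. We ask whether they can also do so online, where $n$ bounded, adversarial responses must each be predicted before they are revealed. We assume that the rows of the design are known in advance, or are independent with distributions that we can sample. We also assume restricted smoothness, restricted strong convexity and a width bound on batches of doubling size. If the head approximation is a *fixed function* of its input, we obtain logarithmic expected regret with polynomially many oracle calls, for any cone and any condition number.

For standard Gaussian rows and constant approximation factors, the regret is $O(W^2\log n)$, where $W$ is the Gaussian width of a relaxed constraint set. If the oracles may instead change their valid answers over time, the optimal worst-case regret in this setting is $\Theta(W\sqrt n)$, provided that $\log n\lesssim W^2\lesssim n$ and at most $e^{cW^2}$ calls are made.

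## 1 Introduction

Sparse, low-rank and graph-structured regression all ask for a vector $\theta$ in a non-convex cone $C^\star\subseteq\mathbb R^d$ that makes $\|X\theta-y\|_2^2$ small. Projecting onto such a cone can be NP-hard. Cohen, Hegde, Jegelka and Schmidt [4] showed that two *approximate projections*, a head and a tail approximation, are enough to estimate $\theta$ for any cone and any restricted condition number.

We study the sequential form of the problem. In round $t=1,\dots,n$, the learner sees a row $x_t\in\mathbb R^d$ and predicts a number $\hat y_t$. An adversary who has seen everything so far then chooses $y_t\in[-1,1]$. The learner's regret is

$$\mathrm{Reg}=\sum_{t=1}^n(\hat y_t-y_t)^2-\inf_{\theta\in C^\star}\sum_{t=1}^n(\langle x_t,\theta\rangle-y_t)^2. \tag{1}$$

Ignoring the constraint gives regret of order $d\log n$ [1, 19]. Exponential weights can replace $d$ by the intrinsic dimension of the cone, but are not known to be efficient in general. Perturbed-leader methods rely on the stability of an exact optimizer, which an approximation algorithm need not have. So we ask:

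*Do approximate projections suffice for logarithmic regret in the intrinsic dimension?*

The answer depends on a property that plays no role offline. We call an oracle *consistent* if its answer is a fixed function of the query.

- With a consistent head approximation, our algorithm ONLINE-2PHASE has logarithmic expected regret on designs that can be sampled and are regular in the sense of Definition 2. The approximation factors do not multiply the comparator's loss (Theorem 3 and Table 1).
- Without consistency, this is impossible. For standard Gaussian rows in high dimension, regret $\Omega(W\sqrt n)$ is unavoidable unless the number of calls is exponential in $W^2$. This holds even if $C^\star$ is a line (Theorem 6).
- For standard Gaussian rows, constant approximation factors and $\log n\le W^2\le n$, inconsistent oracles do give regret $O(W\sqrt n)$ (Theorem 5).

| Constraint set | Projections used | Expected regret |
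|---|---|---|
| $s$-sparse vectors | exact | $O(s\log(ed/s)\log n)$ |
| Rank $r$, size $\sqrt d\times\sqrt d$ | exact | $O(r\sqrt d\log n)$ |
| Rooted $s$-node subtrees of a binary tree | exact [2] | $O(s\log n)$ |
| $s$ nodes in $g$ connected pieces of a bounded-degree graph | approximate [12] | $O((s+g\log d)\log n)$ |

Table 1: Consequences of Corollary 4 for standard Gaussian rows and adversarial responses in $[-1,1]$. Each algorithm runs in time polynomial in $n$ and $d$.

The separation shows that the approximation inequalities alone cannot yield logarithmic regret. Our algorithm also uses the head approximation as a statistical test, which it runs on simulated continuations of its own residuals. The test may be discontinuous, but it must stay the same from round to round.

### 1.1 Related work

Head and tail approximations originate in [11]. The closest work is [4], which is offline and whose algorithm we use as a subroutine. Zhou, Chen and Ying [21] combine these oracles with online dual averaging. To our knowledge, no regret bound is known for their method.

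The reductions in [13, 7, 10] turn approximation algorithms into online algorithms for linear losses. Their regret grows like $\sqrt n$ and scales with the Euclidean norm of the gradients, which is about $\sqrt d$ here.

For sparse regression, Gerchinovitz [8] proves logarithmic regret by exponential weights. The efficient algorithms of [6, 14] obtain their fastest rates under stochastic assumptions on the responses. We know of no earlier polynomial-time algorithm with the guarantee in the last row of Table 1.

Our inner loop borrows several ideas. Predicting with the derivative of a conditional expectation goes back to Cover [5]. Random playouts and rounded gradients appear in [3, 17], where they give Rademacher-type bounds with an exact optimizer. Rakhlin and Sridharan [18] allow optimization over a fixed relaxation. We also draw on the reward–regret duality of unconstrained learning [16] and on defensive forecasting [20]. In the batch setting, Kothari and Livni [15] convert tests against random labels into learners. What we add is the use of an arbitrary approximation algorithm as the potential, a re-centering step that gives the logarithmic rate, and the separation.

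## 2 Results

All norms are Euclidean, all cones contain $0$, and $C^\star\ne\{0\}$. We write $k\times C$ for the $k$-fold Minkowski sum. For a cone $K$, let

$$h_K(g)=\sup\{\langle g,v\rangle: v\in K,\ \|v\|\le1\},\qquad w(K)^2=\mathbb E_{g\sim N(0,I)}\,h_K(g)^2 .$$

The function $h_K$ is nonnegative and sublinear, so $h_K^2$ is convex. The symbols $\sigma_t$ denote independent uniform signs.

Each row $x_t$ is drawn from a distribution $P_t$, independently of everything before it. The learner can sample from every $P_t$. A design known in advance is the special case in which the $P_t$ are point masses.

### 2.1 Approximate projections

The learner accesses the cones only through the two oracles of [4]. Fix cones $C_{\mathcal T},C_{\mathcal H}$ and numbers $c_{\mathcal T}\ge1\ge c_{\mathcal H}>0$, and abbreviate $h=h_{C^\star-C_{\mathcal T}}$.

**Definition 1 (Oracles).** On input $g$, a *tail approximation* outputs $\mathcal T(g)\in C_{\mathcal T}$ with $\|g-\mathcal T(g)\|\le c_{\mathcal T}\operatorname{dist}(g,C^\star)$. A *head approximation* outputs a unit vector $\mathcal H(g)\in C_{\mathcal H}$ with $\langle g,\mathcal H(g)\rangle\ge c_{\mathcal H}h(g)$. An oracle is *consistent* if it is a fixed measurable map. An *inconsistent* oracle may choose among its valid answers depending on the round and the history.

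The tail approximation fixes every point of $C^\star$, so $C^\star\subseteq C_{\mathcal T}$. We will often use

$$0\le c_{\mathcal H}\,h(g)\le\langle g,\mathcal H(g)\rangle\le h_{C_{\mathcal H}}(g). \tag{2}$$

### 2.2 Main results

Split the rounds into consecutive *epochs* $I_0,\dots,I_E$ with $|I_j|\le2|I_{j-1}|$. Doubling from $|I_0|=m$ gives $E\le\lceil\log_2(n/m)\rceil$. Given $0<\ell\le L$, put

$$k=\left\lceil\frac{64(1+c_{\mathcal T})^2L}{c_{\mathcal H}^2\,\ell}\right\rceil,\qquad C_{all}=C^\star-C_{\mathcal T}-k\times C_{\mathcal H}.$$

Call a matrix $A$ *good* if $\|Av\|^2\le L\|v\|^2$ on $C_{\mathcal H}$ and $\|Av\|^2\ge\ell\|v\|^2$ on $C_{all}$. These are the restricted smoothness and strong convexity conditions of [4].

**Definition 2 (Regular design).** For $w\ge1$, the design is *$(\ell,L,w)$-regular* if

1. for each $j<E$, the matrix $X_{I_j}/\sqrt{|I_j|}$ is good with probability at least $1-1/|I_j|$, and
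2. for each $j\ge1$, $\ \mathbb E\,h_{C_{\mathcal H}}\big(\sum_{t\in I_j}\sigma_tx_t\big)^2\le w^2L|I_j|$.

**Theorem 3 (ONLINE-2PHASE).** *Suppose that the design is $(\ell,L,w)$-regular and the head approximation is consistent. Given the epochs and $\ell,L,c_{\mathcal H},c_{\mathcal T}$, the algorithm ONLINE-2PHASE achieves*

$$\mathbb E\,\mathrm{Reg}=O\big(|I_0|+k\,w^2E\big)$$

*against every adversary, with an absolute implied constant. It makes $O(n^5+kE\log n)$ head calls and $O(E\log n)$ tail calls.*

The comparator in (1) needs no norm bound, and the number of calls does not depend on $d$. We have not optimized the exponent 5. The predictions are numbers and need not come from a vector in the cone. For Gaussian rows, the theorem takes the following form.

**Corollary 4.** *Let the rows be $N(0,\Sigma)$, where $\Sigma$ is known and has condition number $\kappa$. Define $k$ and $C_{all}$ with $L/\ell=9\kappa$. With a consistent head approximation,*

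$$\mathbb E\,\mathrm{Reg}=O\big(\kappa\,w(C_{all})^2+k\,w(C_{\mathcal H})^2\log n\big).$$

In each row of Table 1, the projections are deterministic, have constant approximation factors, and enlarge the model parameters by constant factors. So $k=O(1)$, and $C_{all}$ lies in a model of the same kind. The table then follows from the usual width bounds: $w^2=O(s+\log N)$ for $N$ subspaces of dimension $s$, and $w^2=O(r\sqrt d)$ for rank $r$.

For constant $k$, Theorem 3 cannot be improved. Take $C^\star=\mathbb R^s$ and $x_t=\sqrt s\,e_{t\bmod s}$, with $n/s$ a power of two. This design is $(1,1,\sqrt s)$-regular with $|I_0|=s$. Give each coordinate i.i.d. $\pm1$ responses whose mean is drawn uniformly from $[-1,1]$. After $i$ observations, the expected posterior variance of that mean is $2/(3(i+2))$. Summing shows that every learner has expected regret $\Omega(s\log(n/s))$.

The next two theorems concern standard Gaussian rows and constant $c_{\mathcal H},c_{\mathcal T}$. The cone $C_{all}$ is that of Corollary 4 with $\kappa=1$.

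**Theorem 5 (Inconsistent oracles, upper bound).** *Suppose we are given $W\ge w(C_{all})$ with $\max(1,\log n)\le W^2\le n$. There is a learner that makes $O(n)$ calls and has expected regret $O(W\sqrt n)$, even if both oracles are inconsistent.*

**Theorem 6 (Inconsistent oracles, lower bound).** *Let $s$ be a multiple of 16, let $M\ge1$ be an integer, and suppose that $n=sM^2/16$ satisfies $s\ge128\log(2n)$. Let $d=(M+1)sn^3$. For every randomized learner that makes at most $e^{s/64}$ calls, there are cones with $w(C_{all})^2=O(s)$, inconsistent oracles with $c_{\mathcal H}=1$ and $c_{\mathcal T}=2$, and an adversary such that*

$$\mathbb E\,\mathrm{Reg}\ge\frac{\sqrt{sn}}{8\pi}-6 .$$

On the cones of Theorem 6, every consistent pair of oracles with the same factors gives regret $O(s\log n)$, by Corollary 4.

## 3 Algorithm

The outer loop chooses a center $\bar\theta\in C_{\mathcal T}$ for each epoch by fitting the learner's *own predictions* from the previous epoch. A comparator far from $\bar\theta$ must then have disagreed with those predictions. The curvature of the square loss pays for this disagreement.

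The inner loop corrects the center's predictions. Set

$$\lambda=\frac{\ell}{4096(1+c_{\mathcal T})^2},\qquad\text{so that}\qquad \frac{L}{c_{\mathcal H}^2\lambda}\le64k .$$

For an epoch of length $q$ and vectors $a_1,\dots,a_q$ with sum $S$, define

$$U(a)=12q+4\sum_{t=1}^q|\langle a_t,\bar\theta\rangle|,\qquad \Gamma(a)=\min\left\{\frac{8\langle S,\mathcal H(S)\rangle^2}{c_{\mathcal H}^2\lambda q},\ U(a)\right\}.$$

The cap $U$ only serves to control sampling error. Let $\operatorname{clip}$ be the projection onto $[-1,1]$.

**Algorithm 1** PREDICT$(I,\bar\theta)$, with the rounds of $I$ renumbered $1,\dots,q$

For $t=1,\dots,q$:

1. Receive $x_t$.
2. Draw $q^4$ independent playouts $a'=(\sigma_{t+1}x'_{t+1},\dots,\sigma_qx'_q)$ with $x'_i\sim P_i$.
3. Let $\hat\Delta_t$ be the average of $\frac12[\Gamma(a_{<t},x_t,a')-\Gamma(a_{<t},-x_t,a')]$ over the playouts.
4. Predict $\hat y_t=\operatorname{clip}(\langle x_t,\bar\theta\rangle+\hat\Delta_t/4)$ and receive $y_t$.
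5. Draw $\varepsilon_t\in\{\pm1\}$ with mean $(y_t-\hat y_t)/2$, and set $a_t=\varepsilon_tx_t$.

**Algorithm 2** ONLINE-2PHASE

1. Predict $0$ throughout $I_0$.
2. For $j=1,\dots,E$, compute $\bar\theta=\text{FIT}\big(X_{I_{j-1}}/\sqrt{|I_{j-1}|},\ \hat y_{I_{j-1}}/\sqrt{|I_{j-1}|}\big)$ and run PREDICT$(I_j,\bar\theta)$.

The routine FIT is the algorithm 2PHASE-PGD of [4], specialized to least squares with uniform averaging.

**Algorithm 3** FIT$(A,b)$

Let $J=\lceil\log_2n\rceil$, $R_i=2^{1-i}/\sqrt\ell$ and $\theta^{(0)}=0$. For $i=0,\dots,J-1$:

1. Set $p_0=0$. For $l=1,\dots,k$, set $v_l=\frac{R_i}{c_{\mathcal H}}\mathcal H(-A^\top p_{l-1})$ and $p_l=p_{l-1}+A(\theta^{(i)}+v_l)-b$.
2. Set $\tilde\theta=\theta^{(i)}+\frac1k\sum_lv_l$ and $\theta^{(i+1)}=\mathcal T(\tilde\theta)$.
3. If $\|\theta^{(i+1)}-\theta^{(i)}\|>\frac32R_i$, return $\theta^{(i)}$.

Return $\theta^{(J)}$.

## 4 Analysis

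### 4.1 The outer loop

The first lemma is a version of the guarantee stated in [4]. We prove the form that we need. Nothing in this subsection uses consistency.

**Lemma 7.** *The output $\bar\theta$ of FIT always lies in $C_{\mathcal T}$ and has $\|\bar\theta\|\le6/\sqrt\ell$. If $A$ is good and $\|b\|\le1$, then every $\theta\in C^\star$ satisfies*

$$\sqrt\ell\,\|\bar\theta-\theta\|\le\max\{32(1+c_{\mathcal T})\|A\theta-b\|,\ 8/n\}.$$

*Proof.* Once the algorithm has accepted $\theta^{(i)}$, the stopping rule keeps the output within $3R_i$ of it. Taking $i=0$ gives the norm bound.

Let $A$ be good. For $v\in C^\star-C_{\mathcal T}$, applying (2) to $g=A^\top Av$ gives $\|Av\|^2\le\|v\|\,\|Av\|\sqrt L/c_{\mathcal H}$. Hence $\|Av\|\le\sqrt L\|v\|/c_{\mathcal H}$.

Put $e=\|A\theta-b\|$ and $\bar e=2(1+c_{\mathcal T})e/\sqrt\ell$, and note that $\|\theta\|\le(1+e)/\sqrt\ell$. If $e>1$, then $\|\bar\theta-\theta\|\le(7+e)/\sqrt\ell\le16\bar e$, as required. So assume $e\le1$, which gives $\|\theta^{(0)}-\theta\|\le R_0$.

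Suppose that $\|\theta^{(i)}-\theta\|\le R_i$, and let $u_l=A(\theta^{(i)}+v_l-\theta)$. The head guarantee gives $\langle p_{l-1},u_l\rangle\le0$. Moreover $\|u_l\|\le\rho:=2\sqrt LR_i/c_{\mathcal H}$. Since $p_l=p_{l-1}+u_l+(A\theta-b)$,

$$\|p_l\|\le e+\sqrt{\|p_{l-1}\|^2+\rho^2}.$$

Induction yields $\|p_l\|\le le+\sqrt l\rho$, so $\|A\tilde\theta-b\|=\|p_k\|/k\le e+\rho/\sqrt k$. As $\theta-\tilde\theta\in C_{all}$, the tail guarantee and the choice of $k$ give

$$\|\theta^{(i+1)}-\theta\|\le(1+c_{\mathcal T})\|\tilde\theta-\theta\|\le(1+c_{\mathcal T})\frac{2e+\rho/\sqrt k}{\sqrt\ell}\le\bar e+\frac{R_i}4 .$$

If $R_i\ge4\bar e$, this is at most $R_{i+1}$, and the stopping rule does not fire.

Let $i^\star$ be the first index with $R_{i^\star}<4\bar e$ or $i^\star=J$. The algorithm accepts $\theta^{(i^\star)}$, which is within $R_{i^\star}$ of $\theta$. Therefore $\|\bar\theta-\theta\|\le4R_{i^\star}\le\max\{16\bar e,4R_J\}$. ∎

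Write $r_t=y_t-\hat y_t\in[-2,2]$, and define

$$F_j(\theta)=2\sum_{t\in I_j}r_t(\langle x_t,\theta\rangle-\hat y_t),\qquad D_j(\theta)=\sum_{t\in I_j}(\langle x_t,\theta\rangle-\hat y_t)^2 .$$

The regret against $\theta$ in epoch $j$ is exactly $F_j(\theta)-D_j(\theta)$. Since $2ra\le2r^2+a^2/2$, we always have

$$F_j(\theta)\le8|I_j|+\tfrac12D_j(\theta). \tag{3}$$

**Lemma 8.** *Run Algorithm 2 on a regular design, with any inner routine that predicts in $[-1,1]$. Suppose that each epoch $j\ge1$, with center $\bar\theta$, has a random variable $Z_j$ such that*

$$F_j(\theta)\le Z_j+\lambda|I_j|\,\|\theta-\bar\theta\|^2+\tfrac12D_j(\theta)\qquad\text{for all }\theta\in C^\star. \tag{4}$$

*Suppose also that $\mathbb E[Z_j\mid\text{history before }I_j]\le z_j$ for a number $z_j\ge0$. Then $\mathbb E\,\mathrm{Reg}\le8|I_0|+\sum_{j=1}^E(z_j+17)$.*

*Proof.* Suppose the matrix of epoch $j-1$ is good. In Lemma 7 we have $\|A\theta-b\|^2=D_{j-1}(\theta)/|I_{j-1}|$. Since $|I_j|\le2|I_{j-1}|$, the choice of $\lambda$ gives

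$$\lambda|I_j|\,\|\theta-\bar\theta\|^2\le\tfrac12D_{j-1}(\theta)+1 .$$

Let $Y_j=Z_j+1$ in this case. Let $Y_j=8|I_j|$ otherwise, and also for $j=0$. With $D_{-1}=0$, inequalities (3) and (4) give

$$F_j(\theta)-D_j(\theta)\le Y_j+\tfrac12D_{j-1}(\theta)-\tfrac12D_j(\theta).$$

The sum telescopes, so $\mathrm{Reg}\le\sum_jY_j$. Whether epoch $j-1$ is good is determined before $I_j$ begins. Hence $\mathbb EY_j\le z_j+1+8|I_j|/|I_{j-1}|\le z_j+17$ for $j\ge1$. ∎

### 4.2 The inner loop

Because $y_t\in[-1,1]$, any prediction of the form $\hat y_t=\operatorname{clip}(\alpha)$ satisfies

$$r_t(\alpha-\hat y_t)\le0. \tag{5}$$

This holds however large $\alpha$ is, which is why we need no bound on the increments of $\Gamma$.

**Lemma 9.** *On a regular design with a consistent head approximation, PREDICT satisfies the hypotheses of Lemma 8 with $z_j=O(kw^2)$.*

*Proof.* Condition on the history before the epoch. By consistency, $\Gamma$ is now a fixed function. Let $G=\sum_tr_tx_t$ and $S=\sum_t\varepsilon_tx_t$, and define

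$$Z_j=F_j(\bar\theta)+\Gamma(a_1,\dots,a_q)+\frac{2h(G-2S)^2}{\lambda q}.$$

*Inequality (4).* If $\Gamma=U$, then $Z_j\ge8q$, because $F_j(\bar\theta)\ge-4\sum_t(|\langle x_t,\bar\theta\rangle|+1)$. In this case (4) follows from (3). Otherwise $\Gamma\ge8h(S)^2/(\lambda q)$ by (2). Since $\theta-\bar\theta\in C^\star-C_{\mathcal T}$,

$$F_j(\theta)-F_j(\bar\theta)=2\langle G,\theta-\bar\theta\rangle\le\frac{h(G)^2}{\lambda q}+\lambda q\|\theta-\bar\theta\|^2 .$$

Now (4) follows from $h(G)^2\le8h(S)^2+2h(G-2S)^2$.

*The potential.* Define

$$\Psi_t(a_{\le t})=\mathbb E\,\Gamma(a_{\le t},\sigma_{t+1}x'_{t+1},\dots,\sigma_qx'_q),\qquad \Delta_t=\tfrac12\big[\Psi_t(a_{<t},x_t)-\Psi_t(a_{<t},-x_t)\big].$$

Then

$$\Psi_t(a_{\le t})=\tfrac12\big[\Psi_t(a_{<t},x_t)+\Psi_t(a_{<t},-x_t)\big]+\varepsilon_t\Delta_t .$$

Given the history before round $t$, the first term has expectation $\Psi_{t-1}(a_{<t})$. Given everything up to $y_t$, the second has expectation $r_t\Delta_t/2$. Therefore

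$$\mathbb E\,\Gamma(a_1,\dots,a_q)=\Psi_0+\tfrac12\sum_t\mathbb E[r_t\Delta_t].$$

By (5), $F_j(\bar\theta)\le-\frac12\sum_tr_t\hat\Delta_t$. Adding the two gives

$$\mathbb E[F_j(\bar\theta)+\Gamma]\le\Psi_0+\sum_t\mathbb E|\Delta_t-\hat\Delta_t| .$$

Let $S_0=\sum_t\sigma_tx_t$. By (2) and regularity, $\Psi_0\le8Lw^2/(c_{\mathcal H}^2\lambda)\le512kw^2$ and $\mathbb E\,h(S_0)^2\le Lw^2q/c_{\mathcal H}^2$.

*The sampling error.* The vector $S_0$ is symmetric, $-\bar\theta\in C^\star-C_{\mathcal T}$, and $\|\bar\theta\|^2\le36/\ell$. Hence

$$\sum_t\mathbb E\langle x_t,\bar\theta\rangle^2=\mathbb E\langle S_0,\bar\theta\rangle^2\le2\|\bar\theta\|^2\,\mathbb E\,h(S_0)^2\le kw^2q .$$

The cap $U$ does not depend on the signs of its arguments, so $(\mathbb EU^2)^{1/2}\le q(12+4w\sqrt k)$. This also justifies the expectations above. Given the history and $x_t$, the playouts yield independent unbiased estimates of $\Delta_t$, each of size at most $U/2$. Thus

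$$\sum_t\mathbb E|\Delta_t-\hat\Delta_t|\le q\cdot\frac{(\mathbb EU^2)^{1/2}}{2q^2}\le6+2w\sqrt k .$$

*The rounding error.* We have $G-2S=\sum_t\zeta_tx_t$, where $\zeta_t=r_t-2\varepsilon_t$ lies in $[-4,4]$ and has mean zero given the past and $x_t$. Among mean-zero distributions on $[-4,4]$, that of $4\sigma_t$ maximizes the expectation of every convex function. Replacing the terms one at a time, starting with the last, gives $\mathbb E\,h(G-2S)^2\le16\,\mathbb E\,h(S_0)^2$. So the last term of $Z_j$ has expectation at most $2048kw^2$.

Altogether, $\mathbb EZ_j\le2560kw^2+6+2w\sqrt k$. ∎

*Proof of Theorem 3.* Combine Lemmas 8 and 9. PREDICT makes $2q^5$ head calls in an epoch of length $q$. Each run of FIT makes at most $kJ$ head calls and $J$ tail calls. ∎

*Proof of Corollary 4.* Rescale so that $I/\kappa\preceq\Sigma\preceq I$. By Jensen's inequality, $\mathbb E\phi(\Sigma^{1/2}g)\le\mathbb E\phi(g)$ for every convex $\phi$.

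Gordon's theorem [9] states the following. If $Z$ is a standard Gaussian $q\times d$ matrix and $V$ is a set of unit vectors with $\omega=\mathbb E\sup_{v\in V}\langle g,v\rangle$, then with probability at least $1-2e^{-t^2/2}$,

$$\sqrt{q-1}-\omega-t\le\|Zv\|\le\sqrt q+\omega+t\qquad\text{for all }v\in V.$$

The unit vectors in $\Sigma^{1/2}C_{all}$ have $\omega\le\sqrt\kappa\,w(C_{all})$, and $-C_{\mathcal H}\subseteq C_{all}$. Take $t=\sqrt q/4$. Then condition 1 of Definition 2 holds with $\ell=1/(4\kappa)$ and $L=9/4$ once epochs have length at least some $m=O(\kappa\,w(C_{all})^2)$. Condition 2 holds with $w=\max\{1,w(C_{\mathcal H})\}$. Apply Theorem 3 with doubling epochs, or predict $0$ throughout if $n\le m$. ∎

## 5 Inconsistent oracles

### 5.1 Proof of Theorem 5

We keep the outer loop and the epochs of Corollary 4, and replace PREDICT by gradient steps on denoised batches. In an epoch of length $q<W^2$, we predict $0$ and use (3). Otherwise we split the epoch into $P=\lceil q/B\rceil$ batches of length at most $B=\lceil W\sqrt q\rceil$. Set $\tau=24W\sqrt B$, $\eta=2/(\lambda q)$ and $\delta_1=0$. In batch $i$, do the following.

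1. Predict $\hat y_t=\operatorname{clip}\langle x_t,\bar\theta+\delta_i\rangle$, and let $G_i=\sum_tr_tx_t$ over the batch.
2. Let $\Pi$ be the orthogonal projection onto $\delta_i^\perp$, and start from $e=\Pi G_i$. While the answer $v=\mathcal H(e)$ has $\langle e,v\rangle>2\tau$, replace $e$ by $e-\tau\Pi v$. Make at most $4B^2/\tau^2$ replacements, and call the result $e_i$.
3. Set $\delta_{i+1}=\delta_i+\eta(G_i-e_i)$.

This takes $O(n)$ calls in total.

*The noise.* Write $G_i=\mu_i+\xi_i$, where $\mu_i$ is the sum of the conditional means $\mathbb E[r_tx_t\mid\text{history before }t]$. Then $\|\mu_i\|\le2B$. Conditionally on that history, symmetrization and $|r_t|\le2$ give

$$\mathbb E\phi(r_tx_t-\mathbb E\,r_tx_t)\le\mathbb E\phi(2\sigma_tr_tx_t)\le\mathbb E\phi(4\sigma_tx_t)$$

for every convex $\phi$. Applying this term by term shows that $\mathbb E\phi(\xi_i)\le\mathbb E\phi(4\sqrt B\,g)$, conditionally on the history before the batch.

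The function $\psi(\xi)=h_{C_{\mathcal H}}(\Pi\xi)+\|\xi-\Pi\xi\|$ is sublinear and 2-Lipschitz, and $\mathbb E\psi(g)\le2W$. Gaussian concentration gives $\mathbb Ee^{W\psi(g)}\le e^{4W^2}$. By the comparison above and Markov's inequality,

$$\Pr[\psi(\xi_i)>\tau]\le e^{-2W^2}\le n^{-2}.$$

If this happens in some batch of the epoch, take $Z_j=8q$. This adds at most 8 to the expectation.

*Denoising.* Suppose now that $\psi(\xi_i)\le\tau$ in every batch. At each replacement in step 2 we have $\langle e-\Pi\xi_i,\Pi v\rangle>\tau$, so $\|e-\Pi\xi_i\|^2$ drops by more than $\tau^2$. Its initial value is at most $4B^2$. The loop therefore ends with a head value of at most $2\tau$, and

$$h(e_i)\le2\tau/c_{\mathcal H},\qquad\langle e_i,\delta_i\rangle=0,\qquad\|G_i-e_i\|\le4B+\tau\le28B .$$

*The regret.* Let $u=\theta-\bar\theta$. By (5) and the usual telescoping of $\|u-\delta_i\|^2$,

$$F_j(\theta)\le2\sum_i\langle G_i,u-\delta_i\rangle\le\frac{\|u\|^2}\eta+\eta P(28B)^2+\frac{4P\tau}{c_{\mathcal H}}\|u\|\le\lambda q\|u\|^2+O\!\left(\frac{PB^2+P^2\tau^2}{q}\right).$$

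Since $P\le2\sqrt q/W$ and $B\le2W\sqrt q$, the last term is $O(W\sqrt q)$. Lemma 8 and a geometric sum over the epochs finish the proof. ∎

### 5.2 Proof of Theorem 6

The responses follow a sequence of hidden directions, and the comparator is weakly correlated with all of them. The head approximation reveals a direction only after the adversary has stopped using it.

*The instance.* Let $N=sn^3$. Split $\mathbb R^d$ into coordinate subspaces $V_0,\dots,V_M$ of dimension $N$, and split each of these into *blocks* of dimension $s$. Draw independent uniform vectors $z_i\in\{\pm1/\sqrt N\}^N\subset V_i$. Put

$$v_i=\frac{z_1+\dots+z_i}{2\sqrt M},\qquad v_0=0,\qquad u=v_M+\frac{\sqrt3}2z_0,$$

so that $\|u\|=1$. Let $C^\star=C_{\mathcal T}=\mathbb Ru$. Let $C_{\mathcal H}$ be the union of the blocks and the lines through $u,v_1,\dots,v_M$. Since $k=O(1)$, the cone $C_{all}$ lies in $n^{O(1)}$ subspaces of dimension $O(s)$. Hence $w(C_{all})^2=O(s)$.

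Split the rounds into $M$ phases of length $B=sM/16=\sqrt{sn}/4$. In phase $i$, the response is $y_t=\operatorname{sign}\langle x_t,z_i\rangle$. The *default* tail answer is $0$. The *default* head answer in phase $i$ is the best unit vector in the blocks or in $\mathbb Rv_{i-1}$, with a fixed rule for ties. Each oracle gives its default answer when that answer is valid, and the exact answer otherwise.

*Safe queries.* Let $\beta(g)=\sqrt{s/N}\max_j\|g_{V_j}\|$. Call a query $g$ in phase $i$ *safe* if

$$|\langle g,u-v_{i-1}\rangle|\le\beta(g)/2 .$$

The default head value is at least $\beta(g)$, by averaging over blocks. It is also at least $2|\langle g,v_{i-1}\rangle|$, because $\|v_{i-1}\|\le1/2$. On a safe query it is therefore at least $|\langle g,u\rangle|$, so the default head answer is valid. A safe query also satisfies

$$|\langle g,u\rangle|\le\tfrac12\big(1+\sqrt{s/N}\big)\|g\|\le\tfrac{\sqrt3}2\|g\|,$$

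so the default tail answer is valid too.

Consider the *ideal game*, in which every answer is the default. Fix the learner's coins, all rows, and $z_1,\dots,z_{i-1}$. The $l$-th query $g$ of phase $i$ is then determined by the $B$ binary responses of that phase. So it ranges over at most $2^B$ fixed vectors, and it is independent of $z_0,z_{i+1},\dots,z_M$. Hoeffding's inequality gives

$$\Pr\left[\frac{|\langle g,z_i\rangle|}{2\sqrt M}>\frac{\beta(g)}4\right]\le2^B\cdot2e^{-sM/8}\le2e^{-s/16},\qquad \Pr\left[|\langle g,u-v_i\rangle|>\frac{\beta(g)}4\right]\le2e^{-s/32}.$$

By a union bound, some query is unsafe with probability at most $4Me^{s/64}e^{-s/32}\le1/n$. If all queries are safe, the real and ideal games coincide. We may assume that predictions lie in $[-1,1]$, so the learner's expected losses in the two games differ by at most 4.

*The learner's loss.* Consider round $t$ of phase $i$ in the ideal game. Let $z'$ be an independent draw from the posterior of $z_i$ given the earlier rows and responses of this phase. The rest of the learner's view does not change this posterior. Its expected loss is therefore at least

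$$1-\mathbb E\big[\operatorname{sign}\langle x_t,z_i\rangle\operatorname{sign}\langle x_t,z'\rangle\big]=1-\tfrac2\pi\mathbb E\arcsin\langle z_i,z'\rangle\ge1-\mathbb E|\langle z_i,z'\rangle| .$$

The rows are independent of $z_i$, so the mutual information satisfies $I(z_i;z')\le(B-1)\log2$. Two independent normalized sign vectors $z,z''$ satisfy $\mathbb E\exp(N\langle z,z''\rangle^2/4)\le\sqrt2$. The variational formula for relative entropy then gives

$$\tfrac N4\,\mathbb E\langle z_i,z'\rangle^2\le I(z_i;z')+\log\sqrt2\le B .$$

Thus $\mathbb E|\langle z_i,z'\rangle|\le2\sqrt{B/N}\le2/n$. The learner's expected total loss in the real game is at least $n-6$.

*The comparator's loss.* In every round, $\mathbb E[y_t\langle x_t,u\rangle]=\sqrt{2/\pi}\,\langle z_i,u\rangle=1/\sqrt{2\pi M}$. So $\theta=u/\sqrt{2\pi M}$ has expected total loss $n-B/(2\pi)$.

Averaged over $z_0,\dots,z_M$, the expected regret is at least $B/(2\pi)-6=\sqrt{sn}/(8\pi)-6$. The same bound therefore holds for some fixed choice of these vectors. ∎
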